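# Approximating Smooth Densities with Selective Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A regular selective sum-product network (SPN) may split the same variable several times. We ask what this freedom is worth when a smooth density, Markov with respect to a graph $G$, is approximated to error $\varepsilon$. Networks that split each variable once need size $\varepsilon^{-(\mathrm{tw}(G)+1)}$ in the worst case, as does a junction tree on a grid. We show that repeated splitting changes the exponent to a new graph parameter $\omega(G)$, which can be half as large. For every generic density this size is optimal among all selective SPNs, up to logarithmic factors. We also find the exact exponent for regular selective sum-product trees, a fractional version of treedepth.

## 1. Introduction

A standard way to make a continuous graphical model tractable is to divide each variable into $K$ bins and run the junction tree algorithm. For a smooth density the error is of order $1/K$ and the cost is of order $K^{\mathrm{tw}+1}$, where $\mathrm{tw}$ is the treewidth. Sum-product networks (Poon & Domingos, 2011) can be much smaller than junction trees when there is context-specific independence (CSI). A typical smooth density, such as a Gaussian, has none beyond what its graph implies.

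Peharz et al. (2014) studied *selective* SPNs, whose maximum likelihood weights have a closed form. They pointed out that their *regular* selective SPNs differ from classical decision graphs: a variable can be split coarsely, and split again further down. They illustrated this with a three-state variable. For learning, they gave up shared nodes and searched over *sum-product trees* (SPTs), leaving sharing and more general selectivity to future work.

In this paper we determine what each of these three features is worth for smooth densities.

- Without repeated splitting, the worst-case exponent of $1/\varepsilon$ is $\mathrm{tw}(G)+1$, even with shared nodes and context-dependent variable orders.
- With repeated splitting but without sharing, the exponent is a fractional treedepth $\tau(G)$.
- With both, it is a fractional width $\omega(G)$. Dropping regularity and allowing arbitrary univariate leaves does not lower it.

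For a correlated bivariate Gaussian these exponents are $2$, $3/2$ and $1$. The reason for the gain is that on a box with sides $h_i$ and $h_j$, the dependence between two variables is of order $h_ih_j$. Resolution in one variable can therefore be traded for resolution in the other, and repeated splitting allows this trade to change from layer to layer.

Section 2 reviews selective SPNs, section 3 states the results, section 4 gives examples and section 5 concludes. All proofs are in the appendix.

The variables $X_i$, $i\in V=\{1,\dots,n\}$, $n\ge2$, take values in $[0,1]$, and $G=(V,E)$ is connected. A *smooth Markov density* is a density $p=e^f$ with $f\in C^\infty([0,1]^n)$ whose Hessian $H=\nabla^2f$ satisfies $H_{ij}\equiv0$ for all distinct non-adjacent $i,j$. Gaussians are restricted to the cube. We write $|R|$ for the volume of a region and $|a|$ for the sum of the entries of a vector. Constants may depend on $p$ and $G$, but not on $\varepsilon$ or the network.

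## 2. Selective Sum-Product Networks

An SPN is a rooted acyclic graph whose leaves are univariate densities. Each internal node is a product or a convex combination of at least two children. The children of a sum have equal scopes, and the children of a product have disjoint scopes. The root computes a density $q$. The *size* is the number of edges, which is the inference cost of Peharz et al. (2014) with unit costs.

Let $\mathbf{sup}(\mathsf N)$ be the set on which the node $\mathsf N$ is positive when all weights are positive. Let $I_i(\mathsf N)$ be the set of leaves over $X_i$ reachable from $\mathsf N$.

**Definition 1** (Peharz et al., 2014). An SPN is *selective* if the children of each sum node have disjoint supports. It is *regular selective* if

1. the leaves over each variable have disjoint supports, which we call *bins*, and
2. each sum node *splits* some $X_i$: its children have pairwise disjoint sets $I_i$, and equal sets $I_j$ for every $j\ne i$.

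An SPN is an *SPT* if no sum or product node has two parents.

**Definition 2.** A regular selective SPN is *single-split* if no path contains two sum nodes that split the same variable.

Let $q(x)>0$ in a selective SPN. Starting at the root, follow all children of products and the unique positive child of each sum. This gives the *calculation tree* $\mathcal T_x$ (Peharz et al., 2014, Lemma 1). Let $R_{\mathsf N}$ be the set of such $x$ with $\mathsf N\in\mathcal T_x$.

**Lemma 1.** *In a selective SPN with positive weights, write $x=(y,z)$, where $y$ collects the variables in the scope of $\mathsf N$. There is a function $h\ge0$ such that $R_{\mathsf N}=\mathbf{sup}(\mathsf N)\times\{z:h(z)>0\}$, and $q(y,z)=\mathsf N(y)h(z)$ on this set.*

## 3. Approximating Smooth Densities

We write $s_{\rm sel}(\varepsilon)$, $s_{\rm reg}(\varepsilon)$, $s_{\rm tree}(\varepsilon)$ and $s_{\rm once}(\varepsilon)$ for the least size achieving $\|p-q\|_1\le\varepsilon$ among selective SPNs, regular selective SPNs, regular selective SPTs and single-split SPNs, respectively.

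### 3.1. Fractional Widths

A vector $a\in[0,1]^V$ *covers* an edge set $F$ if $a_i+a_j\ge1$ for all $ij\in F$. The least possible $|a|$ is the fractional vertex cover number $\nu(F)$.

A *variable tree* $T$ is a rooted binary tree with leaf set $V$. For a node $t$, let $V_t$ be the set of leaves below $t$, and let $E_t$ be the set of edges $ij\in E$ whose path in $T$ contains $t$. If $t$ has children $t_1,t_2$, then $E_t$ consists of the edges between different parts of $(V_{t_1},V_{t_2},V\setminus V_t)$.

**Definition 3.** The *fractional matching width* of $G$ is
$$\omega(G)=\min_T\max_{t\in T}\nu(E_t).$$

**Definition 4.** A *schedule* on $T$ assigns to each node $t$ a cover $a^t$ of $E_t$, such that $a^i_i=1$ at each leaf $i$ and, whenever $t$ is a child of $s$,
$$a^t_i\ge a^s_i\quad(i\in V_t),\qquad a^t_j\le a^s_j\quad(j\notin V_t).\tag{1}$$
Its *cost* is $\max_t|a^t|$. It is *unshared* if the second inequality is always an equality. The *fractional depth* $\tau(G)$ is the least cost of an unshared schedule on any variable tree.

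One can read $a^t_i$ as the fraction of the bits of $X_i$ known at $t$. Going down, a network reads bits of variables inside its scope and forgets bits of variables outside it. Definition 3 chooses the covers independently of each other, but they can always be made compatible.

**Lemma 2.** *Every variable tree has a schedule with $|a^t|=\nu(E_t)$ for all $t$.*

An *elimination tree* is a rooted tree on $V$ in which every edge of $G$ joins a vertex to one of its ancestors. Let $D_v$ consist of $v$ and its descendants, and let $\partial Y$ be the set of neighbors of $Y$ outside $Y$. Recall that $\mathrm{tw}(G)$ is the minimum of $\max_v|\partial D_v|$ over elimination trees. The treedepth $\mathrm{td}(G)$ is their minimum height, counted in vertices.

**Proposition 1.** *We have*
$$\tfrac12(\mathrm{tw}+1)\le\omega\le\mathrm{tw}+1,\qquad\tfrac12(\mathrm{td}+1)\le\tau\le\mathrm{td}.$$
*Complete graphs attain both lower bounds, and $\omega=1$ when $G$ is a tree.*

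### 3.2. Building the Network

Fix $m\ge1$ and divide each variable into $2^m$ equal bins. For $\ell\in\{0,\dots,m\}^V$, an *$\ell$-box* is a product of dyadic intervals of lengths $2^{-\ell_i}$. A *stage* is a pair $(Y,\ell)$, with $Y\subseteq V$, such that
$$\ell_i+\ell_j\ge m\quad\text{for all }ij\in E\text{ with }i\in Y,\ j\notin Y.\tag{2}$$
A stage has a node $\mathsf N(Y,B)$ for each $\ell$-box $B$. Its scope is $Y$, and it approximates
$$p_B(y\mid z)=p(y,z)\Big/\int_{B_Y}p(y',z)\,dy',\qquad(y,z)\in B.$$
Four kinds of steps define the nodes of one stage from those of the next.

- **Refine** raises $\ell_i$ for one $i\in Y$. The node $\mathsf N(Y,B)$ is a sum over the nodes $\mathsf N(Y,B')$ with $B'\subset B$. The weight of $B'$ is $p_B(B'_Y\mid z_0)$, for a fixed $z_0\in B_{V\setminus Y}$.
- **Forget** lowers entries of $\ell$ outside $Y$. The node $\mathsf N(Y,B)$ is identified with $\mathsf N(Y,B')$, where $B'\supseteq B$. Only this step creates shared internal nodes.
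- **Separate** passes to two stages $(Y_1,\ell)$ and $(Y_2,\ell)$ that partition $Y$, and sets $\mathsf N(Y,B)=\mathsf N(Y_1,B)\,\mathsf N(Y_2,B)$.
- **Stop** applies when $Y=\{i\}$ and $\ell_i=m$. The node is the uniform leaf on the bin $B_i$.

**Lemma 3.** *Suppose that a total of $k$ steps lead from $(V,0)$ to Stop on every branch. The result is a regular selective SPN with $\sup|\log q-\log p|=O(k2^{-m})$. Its size is at most twice the sum of $2^{|\ell|}$ over its stages.*

Algorithm 1 turns a schedule into such a collection of steps.

> **Algorithm 1** $\mathbf{Build}(t)$, first called on the root of $T$
>
> **Require:** the current stage is $(V_t,\lceil ma^s\rceil)$, where $s$ is the parent of $t$, and $a^s=0$ if $t$ is the root
>
> 1. **for** $r=1,\dots,m$ **do**
> 2. &emsp; $\ell'\leftarrow\lceil(m-r)a^s+ra^t\rceil$
> 3. &emsp; Refine each $i\in V_t$ with $\ell_i<\ell'_i$ to $\ell'_i$, then Forget down to $\ell'$
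> 4. **end for**
> 5. **if** $t$ is a leaf **then** Stop
> 6. **else** Separate into the children of $t$ and call $\mathbf{Build}$ on each

### 3.3. Optimal Size

Lower bounds need an assumption, since a product density is Markov for every graph. Let $\pi$ be a partition of $V$ into three parts, one of which may be empty. Let $E_\pi$ be the set of edges between different parts. Let $H_\pi$ be the Hessian with its three diagonal blocks set to zero.

**Definition 5.** The density $p$ is *nondegenerate* if at some interior point $x^\circ$ we have $H_{ij}\ne0$ for all $ij\in E$ and $\operatorname{rank}H_\pi\ge2\nu(E_\pi)$ for all $\pi$.

**Lemma 4.** *These conditions hold unless $(H_{ij}(x^\circ))_{ij\in E}$ lies in a proper algebraic subset of $\mathbb R^E$. In particular, almost every Gaussian with graph $G$ is nondegenerate.*

The next lemma limits the volume on which a product node can be accurate. The sets involved are arbitrary measurable sets, which allows us to treat non-regular networks.

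**Lemma 5.** *(a) Let $\operatorname{rank}H_\pi(x^\circ)\ge r\ge1$ at an interior point $x^\circ$, and let $U$ be a small enough cube around $x^\circ$. There is $c>0$ such that, whenever $R=R_1\times R_2\times R_3\subseteq U$ and $g=g_1g_2g_3$ factorize along $\pi$, with all $g_k\ge0$,*
$$\int_R|p-g|\ge c\,|R|^{1+2/r}.$$

*(b) Let $H_{ij}$, $i\ne j$, have no zero on a closed cube $U$. There is $c>0$ such that, whenever $R=R_i\times R_j\times Z\subseteq U$ and $g=g_1(x_i,z)\,g_2(x_j,z)\ge0$,*
$$\int_R|p-g|\ge c\,|R|\,|R_i|\,|R_j|.$$

Our main results follow. In each of them, $p$ is a smooth Markov density for $G$.

**Theorem 1.** *We have $s_{\rm reg}(\varepsilon)=O(\varepsilon^{-\omega}\log^{\omega+1}(1/\varepsilon))$. If $p$ is nondegenerate, then $s_{\rm sel}(\varepsilon)=\Omega(\varepsilon^{-\omega})$.*

**Theorem 2.** *We have $s_{\rm tree}(\varepsilon)=O(\varepsilon^{-\tau})$. If $p$ is nondegenerate, then $s_{\rm tree}(\varepsilon)=\Theta(\varepsilon^{-\tau})$.*

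**Theorem 3.** *We have $s_{\rm once}(\varepsilon)=O(\varepsilon^{-(\mathrm{tw}+1)})$. This is tight whenever*
$$f=\sum_if_i(x_i)+\sum_{ij\in E}\phi_{ij}(x_i)\,\phi_{ji}(x_j),\tag{3}$$
*where all functions are smooth, no derivative $\phi_{ij}'$ has a zero, and for each $i$ the functions $1$ and $\phi_{ij}$, $ij\in E$, are linearly independent.*

The choice $\phi_{ij}(u)=c_{ij}e^{ju}$ with generic constants satisfies these conditions and is nondegenerate by Lemma 4. So on every graph, one density attains all three exponents. All upper bounds hold for the stronger error $\sup|\log q-\log p|$.

The structure built by Algorithm 1 does not depend on $p$, so its weights can be learned by counting.

**Corollary 1.** *Given $M$ independent samples, run Algorithm 1 with a schedule of cost $\omega$ and $2^m\asymp M^{1/(2+\omega)}$. Set the weights to relative frequencies with add-one smoothing. Then $\mathbb E\,\mathrm{KL}(p\,\|\,q)=O(M^{-2/(2+\omega)}\log^2M)$.*

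The closest exact exponents that we know are due to Komarath et al. (2020). View the partition function of a pairwise model with $K$ states as a polynomial in the table entries. They show that its monotone circuit size is $\Theta(K^{\mathrm{tw}+1})$ and its monotone formula size is $\Theta(K^{\mathrm{td}})$. Our theorems give the counterparts for approximating one smooth density, where the exponents become fractional. Leland & Choi (2025) prove approximation lower bounds for selective circuits at fixed error and growing $n$. Vandermeulen et al. (2024) relate a graph parameter to sample size in density estimation, and Kozlov & Koller (1997) use adaptive discretization inside junction trees.

Several of our tools have earlier sources. Reading a decomposition off each calculation tree follows Jerrum & Snir (1982) and Komarath et al. (2020). Lemma 1 is a continuous form of the usual rectangle argument (Bova et al., 2016). For a single edge, the loop in Algorithm 1 has the pattern of the butterfly algorithm (Michielssen & Boag, 1996; Candès et al., 2009) and uses the boxes of a sparse grid (Bungartz & Griebel, 2004). Using two-way cuts in Definition 3 gives the maximum matching width (Vatshelle, 2012), for which Jeong et al. (2015) prove an analogue of Lemma 2. Bounding sublevel sets by oscillatory integrals, as we do for Lemma 5(a), is familiar in harmonic analysis (Carbery et al., 1999).

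## 4. Examples

*Table 1.* Exponent of $1/\varepsilon$ in the optimal size.

| Graph | Single-split | Regular selective SPT | Selective or regular selective SPN |
|---|---|---|---|
| One edge | $2$ | $3/2$ | $1$ |
| Star, $n\ge3$ | $2$ | $2$ | $1$ |
| Triangle | $3$ | $2$ | $3/2$ |
| Complete graph | $n$ | $(n+1)/2$ | $n/2$ |

For one edge, an optimal SPT reads half of the bits of both variables, treats them as independent, and then finishes each one separately. An SPN can instead read all of $X_1$, and then forget one bit of $X_1$ for each bit of $X_2$ that it reads. This replaces a transition table of size $K^2$ by a network of size $O(K\log K)$. On any tree-structured model, Corollary 1 gives risk $O(M^{-2/3}\log^2M)$ with piecewise constant leaves.

The entries of Table 1 follow from Proposition 1, except for $\tau\ge2$ on stars. For that, take an unshared schedule and two neighbors $j,k$ of the center $c$, with $j$ separated from $c$ no later than $k$. The edge $jc$ is covered at an ancestor of the leaf $k$, so $|a^k|\ge a^k_k+a^k_j+a^k_c\ge2$.

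Repeated splitting does not always improve the exponent. The parameter $\omega$ is at least the maximum matching width, which equals $\mathrm{tw}+1$ on some graphs (Jeong et al., 2015). On complete graphs the maximum matching width is only $\lceil n/3\rceil$, so three-way cuts are needed to get the right exponent.

The power law is the price of selectivity itself. A Gaussian is a product of univariate factors and factors $e^{Jx_ix_j}$ or $e^{Jx_i(1-x_j)}$ with $J\ge0$. Truncating each Taylor series after $O(\log(1/\varepsilon))$ terms gives a mixture of product densities. This is a non-selective SPN of size $O(\log^{|E|}(1/\varepsilon))$.

## 5. Conclusion

We determined how the size of selective SPNs grows with their accuracy on smooth graphical models. Splitting a variable repeatedly can halve the junction tree exponent without any exact CSI. Sharing can lower the exponent available to trees. Once sharing is allowed, more general selectivity gains at most logarithmic factors on nondegenerate densities.

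The logarithmic gap in Theorem 1 remains open, as do the exponents for degenerate densities and for non-regular trees. Our results are asymptotic in $\varepsilon$ for a fixed model, and we have not tested the networks on data.

## Proofs

**Lemma 1** (regions of nodes).

*Proof.* For a path from the root to $\mathsf N$, multiply the weights on the path and the values of the off-path children of its product nodes. The result depends only on $z$. Let $h(z)$ be the sum of these terms over all paths. A term times $\mathsf N(y)$ is positive exactly when all nodes on its path are positive, that is, when the path lies in $\mathcal T_x$. There is at most one such path, and by selectivity its term times $\mathsf N(y)$ equals $q(x)$. □

**Lemma 2** (compatible covers).

*Proof.* Consider all families of minimum covers $a^t$ of the sets $E_t$ in which $a^i$ is the $i$th unit vector at each leaf $i$. They form a nonempty compact set. Choose one that minimizes $\sum_{t,i}a^t_i\,d_T(t,i)$, where $d_T$ is distance in $T$.

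Let $t$ be a child of $s$. Define $b^t$ as $\max(a^s,a^t)$ on $V_t$ and $\min(a^s,a^t)$ elsewhere, and put $b^s=a^s+a^t-b^t$.

An edge of $E_t$ with both ends in $V_t$ is still covered by $b^t$. Every other edge $ij\in E_t$ has $i\in V_t$ and $j\notin V_t$. It also lies in $E_s$, so
$$\max(a^s_i,a^t_i)+\min(a^s_j,a^t_j)\ge1.$$
Thus $b^t$ covers $E_t$. The same argument with the complement of $V_t$ shows that $b^s$ covers $E_s$.

The total weight is unchanged, so both new covers are minimum. If $t$ is a leaf, then $b^t=a^t$. If (1) failed, passing to $b^s,b^t$ would move weight in some coordinate $i$ toward the leaf $i$, and would move no weight away from its leaf. This contradicts our choice. □

**Proposition 1** (comparison of widths).

*Proof.* Given an elimination tree, build $T$ recursively: from $D_v$, split off the sets $D_c$ of the children $c$ of $v$ one at a time, until only the leaf $v$ is left. At these nodes, $\{v\}\cup\partial D_v$ covers $E_t$, so $\omega\le\mathrm{tw}+1$. If $G$ is itself the elimination tree, then $\{v\}$ suffices, so $\omega=1$. Assigning to these nodes the indicator vector of $v$ and its ancestors gives an unshared schedule, so $\tau\le\mathrm{td}$.

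Next take a schedule of cost $\omega$ and extend it linearly along the edges of $T$. By (1), the points with $a_i\ge1/2$ form a closed subtree $A_i$ containing the leaf $i$. For $ij\in E$, the sets $A_i$ and $A_j$ cover the path from $i$ to $j$, so they meet. Each point lies in at most $2\omega$ of the subtrees. They therefore define a tree decomposition, and $\mathrm{tw}+1\le2\omega$.

In an unshared schedule of cost $\tau$, no coordinate decreases downward. Place each vertex $i$ at the first node with $a_i\ge1/2$ on the path from the root to the leaf $i$. Order vertices at the same node arbitrarily. For $ij\in E$, one end is placed at or above the lowest common ancestor of the two leaves, so the ends are comparable. We obtain an elimination tree. If $i$ has $h-1$ proper ancestors in it, then $1+(h-1)/2\le|a^i|\le\tau$. Hence $\mathrm{td}+1\le2\tau$.

For complete graphs, the constant vector $1/2$ at all internal nodes gives $\omega\le n/2$ and $\tau\le(n+1)/2$. □

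**Lemma 3** (accuracy of the construction).

*Proof.* By induction, $I_i(\mathsf N(Y,B))$ corresponds to the bins in $B_i$ for each $i\in Y$. Hence the network is regular selective. Refine creates one edge per new box and Separate creates two edges per box, which gives the size bound.

Let $L$ bound the first and second partial derivatives of $f$, and put $\delta=L|E|2^{-m}$. On a box $B$ of a stage, (2) gives
$$|f(y,z)-f(y',z)-f(y,z')+f(y',z')|\le L\sum_{ij\in E,\ i\in Y,\ j\notin Y}2^{-\ell_i-\ell_j}\le\delta.$$
Since $1/p_B(y\mid z)=\int_{B_Y}e^{f(y',z)-f(y,z)}dy'$, it follows that
$$|\log p_B(y\mid z)-\log p_B(y\mid z')|\le\delta.\tag{4}$$

We claim that $|\log\mathsf N(Y,B)(y)-\log p_B(y\mid z)|\le k'\delta$ on $B$, where $k'$ counts the steps at or below the stage. We argue from the leaves upward.

- For Stop, $f$ varies by at most $\delta$ across the bin.
- For Forget, the claim is inherited, because $B\subseteq B'$ and $B_Y=B'_Y$.
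- For Refine, $p_B(y\mid z)=p_B(B'_Y\mid z)\,p_{B'}(y\mid z)$ on $B'$. By (4), replacing $z$ by $z_0$ in the first factor costs at most $\delta$.
- For Separate, $p_B(y_1,y_2\mid z)$ equals $p_B(y_1\mid y_2,z)$ times a weighted average over $y_1'$ of $p_B(y_2\mid y_1',z)$. By (4) for $Y_2$, replacing this average by $p_B(y_2\mid y_1,z)$ costs at most $\delta$.

At the stage $(V,0)$, the claim is the lemma. □

**Lemma 4** (genericity).

*Proof.* By duality, $\nu(E_\pi)$ is the fractional matching number of $E_\pi$. Hence $E_\pi$ contains vertex-disjoint edges and odd cycles that together have $2\nu(E_\pi)$ vertices (Scheinerman & Ullman, 1997, chapter 2). In particular, $2\nu(E_\pi)$ is an integer.

Set $H_{ij}=1$ on their edges and $H_{ij}=0$ elsewhere. The adjacency matrices of an edge and of an odd cycle are nonsingular. So the principal minor of $H_\pi$ on these vertices is a nonzero polynomial in $(H_{ij})_{ij\in E}$. There are only finitely many $\pi$. □

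**Lemma 5** (volume of accurate products).

*Proof.* We use the following form of the bound of Hörmander (1973). Suppose that $F(x,y)$ is smooth and real, and that $(\partial_{x_i}\partial_{y_j}F)$ has rank at least $r$ at $(x^\circ,x^\circ)$. Then for a small cube $U$ around $x^\circ$, all $\lambda>0$ and all $\alpha,\beta\in L^2(U)$,
$$\Big|\iint_{U\times U}e^{\mathrm i\lambda F(x,y)}\alpha(x)\beta(y)\,dx\,dy\Big|\le C\lambda^{-r/2}\|\alpha\|_2\|\beta\|_2.\tag{5}$$

We recall the argument, since (5) is often stated only for full rank. Choose $r$ coordinates $u$ of $x$ and $r$ coordinates $w$ of $y$ that give a nonsingular minor, and freeze the others. Locally, and uniformly in the frozen coordinates, $\Phi(u)=F(u,w)-F(u,w')$ satisfies $\|\nabla\Phi\|\ge c\|w-w'\|$, and its derivatives of each order are $O(\|w-w'\|)$. Let $\chi\ge0$ be a smooth cutoff equal to $1$ on the projection of $U$. Integrating by parts $r+1$ times gives
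$$\Big|\int e^{\mathrm i\lambda\Phi}\chi\,du\Big|\le C(1+\lambda\|w-w'\|)^{-r-1}.$$
The right side has integral $O(\lambda^{-r})$ in $w'$. Schur's test therefore gives $\int\chi\,|\int e^{\mathrm i\lambda F}\beta\,dw|^2du\le C\lambda^{-r}\int|\beta|^2dw$. Cauchy–Schwarz in $u$, and then in the frozen coordinates, gives (5).

Now assume $|R|>0$. Let $\mu=\min p$, and let $\eta$ be any number larger than the mean of $|p-g|$ on $R$. It suffices to show $|R|^{2/r}\le C\eta$ in (a) and $|R_i||R_j|\le C\eta$ in (b). Both are trivial unless $\eta\le\mu/200$, which we assume.

Call a point *good* if $|p-g|\le100\eta$ there. A uniform point of $R$ is good with probability at least $0.99$. At a good point, $g>0$ and $|f-\log g|\le200\eta/\mu$.

(a) With subscripts denoting the blocks of $\pi$, define
$$F(x,y)=f(x_1,y_2,y_3)+f(y_1,x_2,y_3)+f(y_1,y_2,x_3).$$
Its mixed Hessian at $(x^\circ,x^\circ)$ is exactly $H_\pi(x^\circ)$. Let $\varphi(x)=\sum_k\log g_k(x_k)$, reading $\log0$ as $0$. If $f$ is replaced by $\varphi$ in the definition of $F$, the result is $\varphi(x)+2\varphi(y)$.

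Let $x$ and $y$ be independent and uniform on $R$. Because $R$ is a product, each of the three arguments of $f$ is uniform on $R$. Put $\lambda=\mu/(600\eta)$. With probability at least $0.97$ all three arguments are good, and then
$$\lambda\,|F(x,y)-\varphi(x)-2\varphi(y)|\le1.$$
Take $\alpha=\mathbb 1_Re^{-\mathrm i\lambda\varphi}$ and $\beta=\mathbb 1_Re^{-2\mathrm i\lambda\varphi}$ in (5). The integral has real part at least $(0.97\cos1-0.03)|R|^2\ge|R|^2/3$. Hence $|R|^2/3\le C\lambda^{-r/2}|R|$, as required.

(b) Draw $x_i,x_i'\in R_i$, $x_j,x_j'\in R_j$ and $z\in Z$ independently and uniformly. With probability at least $1/2$, both $|x_i-x_i'|\ge|R_i|/8$ and $|x_j-x_j'|\ge|R_j|/8$. With probability at least $0.96$, the four resulting points are good. Fix an outcome with both properties.

The mixed difference of $\log g$ over the four points is zero. That of $f$ is the integral of $H_{ij}$ over the rectangle they span. Therefore $\min_U|H_{ij}|\cdot|R_i||R_j|/64\le800\eta/\mu$. □

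**Preparation for the lower bounds.** Fix a network with error at most $\varepsilon$, where $\varepsilon$ is small. Make all products binary, which at most doubles the size. Perturb the weights to be positive, keeping the error below $2\varepsilon$. Neither change leaves the class under consideration.

The set $\{q=0\}$ has volume $O(\varepsilon)$. For every other $x$, the tree $\mathcal T_x$ has $n-1$ product nodes, and contracting its sum nodes gives a variable tree $T_x$. Hence
$$\sum_{\mathsf P}\int_{R_{\mathsf P}}|p-q|\le2n\varepsilon,\tag{6}$$
where $\mathsf P$ ranges over the product nodes. Let $\pi(\mathsf P)$ consist of the scopes of the two children of $\mathsf P$ and the remaining variables. By Lemma 1, both $R_{\mathsf P}$ and the restriction of $q$ to it factorize along $\pi(\mathsf P)$.

Regular selective networks have two more properties. First, by induction, $\mathbf{sup}(\mathsf N)$ is the product over its scope of the unions of the bins in $I_i(\mathsf N)$.

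Second, let $U=\prod_iU_i$ be a closed cube on which no $H_{ij}$ with $ij\in E$ vanishes. Let $b_{ik}$ be the length of the part of the $k$th bin of $X_i$ that lies in $U_i$. When $x_i$ is in this bin, all other leaves over $X_i$ vanish, so $q$ is a function of $x_i$ times a function of the other variables. Lemma 5(b), applied with any neighbor $j$ of $i$, shows that the error on this slab is at least $cb_{ik}^2$. Therefore
$$\sum_kb_{ik}^2=O(\varepsilon).\tag{7}$$

**Theorem 1** (selective SPNs).

*Proof.* For the upper bound, run Algorithm 1 on a schedule of cost $\omega$, which exists by Lemma 2. An edge leaving $V_t$ is covered by both $a^s$ and $a^t$, so each $\ell'$ satisfies (2). By (1), in one iteration the entries inside $V_t$ rise by $0$ or $1$, and the other entries do not rise. Refining before forgetting therefore preserves (2) and keeps $|\ell|\le\omega m+2n$.

There are $O(m)$ steps. Lemma 3 gives error $O(m2^{-m})$ and size $O(m2^{\omega m})$. Take $2^m$ of order $\varepsilon^{-1}\log(1/\varepsilon)$, with a large enough constant.

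For the lower bound, choose one cube $U$ around $x^\circ$ for which Lemma 5(a) holds with $r=2\omega$ for all $\pi$ with $\nu(E_\pi)\ge\omega$. Call $\mathsf P$ *wide* if $\pi(\mathsf P)$ is such a partition.

Every variable tree has a node with $\nu(E_t)\ge\omega$. This node can be taken to be internal, since leaves have $\nu=1$ and the root has $\nu\ge1$. So every calculation tree contains a wide node. Put $v_{\mathsf P}=|R_{\mathsf P}\cap U|$. Summing over the wide nodes, and using Lemma 5(a) with (6), we get
$$\sum v_{\mathsf P}\ge|U|/2,\qquad\sum v_{\mathsf P}^{1+1/\omega}=O(\varepsilon).$$
If there are $s$ wide nodes, Hölder's inequality bounds the second sum from below by $s^{-1/\omega}(|U|/2)^{1+1/\omega}$. Hence $s=\Omega(\varepsilon^{-\omega})$. □

**Theorem 2** (sum-product trees).

*Proof.* For the upper bound, take an unshared schedule of cost $\tau$ and run Algorithm 1 with only the iteration $r=m$. Nothing is forgotten, so the network is an SPT. There are $O(1)$ steps, and $|\ell|\le\tau m+n$ throughout. Lemma 3 gives error $O(2^{-m})$ and size $O(2^{\tau m})$.

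For the lower bound, take $U$ around $x^\circ$ as in (7). Each product node has a unique path from the root, and supports are products of one-dimensional sets. By the proof of Lemma 1, $R_{\mathsf P}\cap U$ is then a product $\prod_kR_{\mathsf P,k}$ of one-dimensional sets, which we call its sides.

For $x\in U$ with $q(x)>0$, attach a product set $B^t\ni x$ to each node $t$ of $T_x$. At a product node $\mathsf P$, use $R_{\mathsf P}\cap U$. At the leaf $i$, use the set of its parent with the $i$th side intersected with the bin of $x_i$. In passing from a node to its child $t$, the sides in $V_t$ can only shrink, and the other sides do not change. Since the network is a tree, the set $B^i$ is determined by the network edge through which $\mathcal T_x$ enters its leaf over $X_i$.

Let $W(x)$ be the sum of the following terms:

- the length $|B^i_i|$, for each $i\in V$;
- the product $|B^t_i||B^t_j|$, for each $ij\in E$, where $t$ is the lowest common ancestor of $i$ and $j$.

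By (7), Lemma 5(b) and (6), we have $\int W=O(\varepsilon)$. So there are $\eta=O(\varepsilon)$, $\eta<1$, and a set $U'\subseteq U$ of volume at least $|U|/2$ on which $q>0$ and $W\le\eta$.

For $x\in U'$, define
$$a^t_k=\min\{1,\ \log|B^t_k|/\log\eta\}.$$
Then $a^i_i=1$, and each edge is covered at the lowest common ancestor of its ends, hence at all nodes below it. So $a$ is an unshared schedule. Its cost is at least $\tau$ and is attained at some leaf $i$, where $|B^i|\le\eta^{|a^i|}\le\eta^\tau$.

Thus $U'$ is covered by sets of volume at most $\eta^\tau$, with at most one set per network edge. The size is therefore $\Omega(\varepsilon^{-\tau})$. □

**Theorem 3** (single-split SPNs).

*Proof.* For the upper bound, take an elimination tree with $|\partial D_v|\le\mathrm{tw}$ for all $v$. At the stage $(D_v,m\mathbb 1_{\partial D_v})$, refine $v$ to level $m$ in one step. Separate off $D_c$ for each child $c$, forget down to $m\mathbb 1_{\partial D_c}$ in that branch, and recurse. Stop at $\{v\}$. The network is single-split, and Lemma 3 gives error $O(2^{-m})$ and size $O(2^{(\mathrm{tw}+1)m})$.

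For the lower bound, let $U$ be the whole cube and put $k=\mathrm{tw}$.

*Every sum node has $\Omega(1/\varepsilon)$ children.* The bins of each variable have total length $1-O(\varepsilon)$. By (7) and Cauchy–Schwarz, there are $\Omega(1/\varepsilon)$ of them. A sum node that splits $X_i$ reaches all of these bins, since $X_i$ is not split above it. Each of its children reaches just one, since $X_i$ is not split below it.

*Most calculation trees give elimination trees.* Each $\mathcal T_x$ splits every variable exactly once, so the ancestry of its sum nodes defines a rooted forest on $V$. Suppose that an edge $ij\in E$ has incomparable ends in this forest. Then some $\mathsf P\in\mathcal T_x$ separates $i$ from $j$ while reaching all bins of both. Lemma 5(b) gives $|R_{\mathsf P}|\le C\int_{R_{\mathsf P}}|p-q|$ for such a node. By (6), these $x$ have total volume $O(\varepsilon)$.

For a sum node $\mathsf S$, let $Y(\mathsf S)$ be the set of variables of which it reaches more than one bin. In any calculation tree containing $\mathsf S$, these are the variables split at or below $\mathsf S$. So, on a set of volume at least $1/2$, the tree $\mathcal T_x$ contains a sum node with $|\partial Y(\mathsf S)|\ge k$.

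*There are $\Omega(\varepsilon^{-k})$ such nodes.* Fix one, put $Y=Y(\mathsf S)$, and write $x=(y,z)$ with $y=x_Y$. Each other variable in the scope of $\mathsf S$ contributes a single leaf as a factor. Lemma 1 therefore gives $R_{\mathsf S}=A_Y\times Z$, where $A_Y$ is the product of the unions of all bins of the variables in $Y$. It also gives $q=Q(y)h(z)$ on this set, for a density $Q$. Both sides vanish when $y\notin A_Y$, so the identity holds on $[0,1]^Y\times Z$.

For $z\in Z$, let $e(z)=\int|p(y,z)-q(y,z)|\,dy$. The marginal $p(z)$ satisfies $|p(z)-h(z)|\le e(z)$. Hence
$$e(z)\ge\tfrac12\,p(z)\,\|p(\cdot\mid z)-Q\|_1.$$
By (3), $\log p(y\mid z)-\log p(y\mid z')$ is a constant plus
$$\sum_{ij\in E,\ i\in Y,\ j\notin Y}\big(\phi_{ji}(z_j)-\phi_{ji}(z'_j)\big)\,\phi_{ij}(y_i).$$
The functions $1$ and $\phi_{ij}(y_i)$ are linearly independent. The values $|\phi'_{ji}|$ and the conditional densities are bounded away from zero. It follows that
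$$\|p(\cdot\mid z)-p(\cdot\mid z')\|_1\ge c\max_{j\in\partial Y}|z_j-z'_j|.$$
If $z$ and $z'$ are independent and uniform on $Z$, this maximum is at most $\rho$ with probability at most $(2\rho)^k/|Z|$. Its mean is therefore at least $c|Z|^{1/k}$. The triangle inequality now gives $\int_Ze\ge c|Z|^{1+1/k}$.

Among nodes with the same $Y$ and the same split variable, the sets $Z$ are disjoint. Summing over all nodes with $|\partial Y(\mathsf S)|\ge k$, we get $\sum|Z|^{1+1/k}=O(\varepsilon)$ and $\sum|Z|\ge1/2$. By Hölder's inequality there are $\Omega(\varepsilon^{-k})$ such nodes. Each has $\Omega(1/\varepsilon)$ children, which proves the bound. □

**Corollary 1** (learning the weights).

*Proof.* The network has full support and binary sum nodes, and $\mathcal T_x$ is the same for all positive weights. Let $P_{\mathsf S}$ be the probability of $R_{\mathsf S}$ under $p$. Let $w^*_{\mathsf S}$ be the distribution of the chosen child given $R_{\mathsf S}$. Then
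$$\mathrm{KL}(p\|q_w)=\mathrm{KL}(p\|q_{w^*})+\sum_{\mathsf S}P_{\mathsf S}\,\mathrm{KL}(w^*_{\mathsf S}\|w_{\mathsf S}).$$
In particular $w^*$ is optimal. With the density $q$ of Lemma 3, the first term is thus at most $\int(p-q)^2/q=O(m^24^{-m})$.

A binomial variable $B$ with parameters $(j,\theta)$ satisfies $\mathbb E[1/(B+1)]\le1/((j+1)\theta)$. Together with $\mathrm{KL}\le\chi^2$, this bounds the expected divergence at a node reached by $j$ samples by $1/(j+1)$. Applying the same inequality to the number of samples reaching $\mathsf S$ bounds each expected summand by $1/(M+1)$.

The risk is therefore $O(m^24^{-m}+m2^{\omega m}/M)$, and the choice of $m$ gives the claim. □

## References

Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. Knowledge Compilation Meets Communication Complexity. In *IJCAI*, 2016.

Bungartz, H.-J. and Griebel, M. Sparse Grids. *Acta Numerica*, 13, 2004.

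Candès, E., Demanet, L., and Ying, L. A Fast Butterfly Algorithm for the Computation of Fourier Integral Operators. *Multiscale Modeling & Simulation*, 7(4), 2009.

Carbery, A., Christ, M., and Wright, J. Multidimensional van der Corput and Sublevel Set Estimates. *Journal of the AMS*, 12(4), 1999.

Hörmander, L. Oscillatory Integrals and Multipliers on $FL^p$. *Arkiv för Matematik*, 11, 1973.

Jeong, J., Sæther, S. H., and Telle, J. A. Maximum Matching Width: New Characterizations and a Fast Algorithm for Dominating Set. arXiv:1507.02384, 2015.

Jerrum, M. and Snir, M. Some Exact Complexity Results for Straight-Line Computations over Semirings. *Journal of the ACM*, 29(3), 1982.

Komarath, B., Pandey, A., and Rahul, C. S. Graph Homomorphism Polynomials: Algorithms and Complexity. arXiv:2011.04778, 2020.

Kozlov, A. V. and Koller, D. Nonuniform Dynamic Discretization in Hybrid Networks. In *UAI*, 1997.

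Leland, J. and Choi, Y. On the Hardness of Approximating Distributions with Tractable Probabilistic Models. arXiv:2506.01281, 2025.

Michielssen, E. and Boag, A. A Multilevel Matrix Decomposition Algorithm for Analyzing Scattering from Large Structures. *IEEE Transactions on Antennas and Propagation*, 44(8), 1996.

Peharz, R., Gens, R., and Domingos, P. Learning Selective Sum-Product Networks. In *ICML Workshop on Learning Tractable Probabilistic Models*, 2014.

Poon, H. and Domingos, P. Sum-Product Networks: A New Deep Architecture. In *UAI*, 2011.

Scheinerman, E. R. and Ullman, D. H. *Fractional Graph Theory*. Wiley, 1997.

Vandermeulen, R. A., Tai, W. M., and Aragam, B. Breaking the Curse of Dimensionality in Structured Density Estimation. arXiv:2410.07685, 2024.

Vatshelle, M. *New Width Parameters of Graphs*. PhD thesis, University of Bergen, 2012.
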